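# A SHORT CONVERGENCE PROOF FOR THE SINGULAR VECTOR RAYLEIGH QUOTIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Leary and Stewart bounded the error in one step of a Rayleigh quotient method that computes a simple eigenvalue from approximate singular vectors of the shifted matrix. We give a short, self-contained proof of their theorem. The idea is to rescale the computed vectors so that they become orthogonal projections of the eigenvectors, after which no spectral decomposition of the matrix is needed. The proof assumes that the errors in the shift and the vectors satisfy an explicit smallness condition, which holds whenever the denominator of the original bound is positive. It also replaces the square of the eigenvalue's condition number in that bound by the first power.

**Key words.** generalized Rayleigh quotient, singular vector, orthogonal projection, quadratic convergence.

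**AMS subject classifications.** 15A42, 65F15.

## 1. Introduction.

The subject of this note is an eigenvalue iteration due to O'Leary and Stewart [4]. Suppose that $\lambda$ is a simple eigenvalue of a complex matrix $A$ of order $n\ge 2$. Choose $x$ and $y$ with

$$Ax=\lambda x,\qquad y^{\mathrm H}A=\lambda y^{\mathrm H},\qquad \|x\|=\|y\|=1,$$

and let $\kappa=1/|y^{\mathrm H}x|\ge 1$ be the condition number of $\lambda$. Given a shift $\tau$, let $v$ and $w$ be unit right and left singular vectors belonging to the smallest singular value of $A-\tau I$. One step of the singular vector Rayleigh quotient (SVRQ) method produces a new shift $\hat\tau$:

$$\begin{array}{ll}1.&\text{Compute approximations }\tilde v=v+\delta_v\text{ and }\tilde w=w+\delta_w.\\ 2.&\text{Set }\hat\tau=\tilde w^{\mathrm H}A\tilde v/\tilde w^{\mathrm H}\tilde v.\end{array}\tag{1.1}$$

Write $\epsilon=|\lambda-\tau|$ and $\hat\epsilon=|\lambda-\hat\tau|$, and let $\mu$ be a positive lower bound on the second smallest singular value of $A-\tau I$ for $\tau$ near $\lambda$. The main result of O'Leary and Stewart [4, Theorem 3.1] is that for sufficiently small $\epsilon$

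$$\hat\epsilon\le\frac{2\kappa^2\|A\|\,\bigl((\epsilon/\mu)^2+(\epsilon/\mu)(\|\delta_v\|+\|\delta_w\|)+\|\delta_v\|\|\delta_w\|\bigr)}{\sqrt{1-(\epsilon/\mu)^2}-\kappa\bigl(2\epsilon/\mu+\|\delta_v\|+\|\delta_w\|\bigr)},\tag{1.2}$$

it being understood that the denominator is positive. Koutis [3] reports that he and Gallopoulos reached the same iteration independently, as a descent method for the smallest singular value. He quotes (1.2) from [4], and we know of no other published proof.

The proof in [4] starts from a block diagonalization of $A$ whose factors have special norms, which is taken from earlier work. The vectors $\tilde v$ and $\tilde w$ are expanded in the resulting oblique bases. Their leading coefficients are bounded below, and their remaining coefficients are bounded above by passing between these bases and the singular vectors. The left and right estimates differ by a factor of $\kappa$.

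All of these coordinate calculations can be avoided. Since $\hat\tau$ does not depend on the scaling of $\tilde v$ and $\tilde w$, we may replace them by their multiples nearest to $x$ and $y$. Any convenient multiple then furnishes an upper bound on the error, the denominator of the quotient is controlled by the triangle inequality, and left and right are treated alike. The outcome is a bound that contains (1.2).

The ingredients are familiar. The identity (2.3) below expresses the classical stationarity of the generalized Rayleigh quotient (Ostrowski [5], Parlett [6]). Estimates of its error by a product of left and right errors appear in [4], and also in the work of Hochstenbach and Sleijpen [1] and of Schwetlick and Schreiber [7]. Projecting an eigenvector onto an approximating subspace is a standard device in the analysis of Ritz vectors (e.g., see [2]). The inequality (3.1), whose proof takes one line, is (3.4) of [4] and is a residual bound of the kind found in Wedin's $\sin\theta$ theorem [9]. Our contribution is to show that these observations suffice for the whole of (1.2), constants included.

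In §2 we bound the error in the Rayleigh quotient, and in §3 we apply the bound to (1.1), which completes the proof. In §4 we discuss the rate of convergence and the sharpness of the constant. An appendix gives a supplementary bound for exact singular vectors. The norm $\|\cdot\|$ is always the 2-norm.

## 2. Error in the generalized Rayleigh quotient.

In this section $\tilde v$ and $\tilde w$ may be any vectors, normalized or not.

**THEOREM 2.1.** *Suppose that some multiple of $\tilde v$ lies within distance $\alpha$ of $x$ and some multiple of $\tilde w$ lies within distance $\beta$ of $y$. If $\kappa(\alpha+\beta)<1$, then $\tilde w^{\mathrm H}\tilde v\ne0$ and*

$$\left|\frac{\tilde w^{\mathrm H}A\tilde v}{\tilde w^{\mathrm H}\tilde v}-\lambda\right|\le\frac{\kappa\|A-\lambda I\|\,\alpha\beta}{1-\kappa(\alpha+\beta)}.\tag{2.1}$$

*Proof.* Let $p$ be the orthogonal projection of $x$ onto the span of $\tilde v$, and $q$ that of $y$ onto the span of $\tilde w$. Then $\|x-p\|\le\alpha$, $\|y-q\|\le\beta$, and $\|p\|\le1$. Hence

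$$|q^{\mathrm H}p|=|y^{\mathrm H}x-y^{\mathrm H}(x-p)-(y-q)^{\mathrm H}p|\ge\kappa^{-1}-\alpha-\beta>0.\tag{2.2}$$

Thus $\tilde w^{\mathrm H}\tilde v\neq0$, and the quotient may be formed from $p$ and $q$. Since $(A-\lambda I)x=0$ and $y^{\mathrm H}(A-\lambda I)=0$,

$$\frac{\tilde w^{\mathrm H}A\tilde v}{\tilde w^{\mathrm H}\tilde v}-\lambda=\frac{q^{\mathrm H}(A-\lambda I)p}{q^{\mathrm H}p}=\frac{(y-q)^{\mathrm H}(A-\lambda I)(x-p)}{q^{\mathrm H}p}.\tag{2.3}$$

The last numerator has modulus at most $\|A-\lambda I\|\alpha\beta$, which together with (2.2) gives (2.1). $\square$

## 3. Convergence of the iteration.

It remains to find $\alpha$ and $\beta$ for the vectors in (1.1). Let

$$A-\tau I=\sum_{i=1}^n\sigma_iw_iv_i^{\mathrm H},\qquad\sigma_1\ge\dots\ge\sigma_n,$$

be a singular value decomposition with $v_n=v$ and $w_n=w$, and let $0<\mu\le\sigma_{n-1}$. Because $(A-\tau I)x=(\lambda-\tau)x$,

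$$\epsilon^2=\sum_{i=1}^n\sigma_i^2|v_i^{\mathrm H}x|^2\ge\mu^2\sum_{i<n}|v_i^{\mathrm H}x|^2=\mu^2\|x-(v^{\mathrm H}x)v\|^2.\tag{3.1}$$

Since $|v^{\mathrm H}x|\le1$, it follows that

$$\|x-(v^{\mathrm H}x)\tilde v\|\le\epsilon/\mu+\|\delta_v\|.\tag{3.2}$$

Applied to $(A-\tau I)^{\mathrm H}$ and its eigenvector $y$, the same inequality reads $\|y-(w^{\mathrm H}y)\tilde w\|\le\epsilon/\mu+\|\delta_w\|$. Theorem 2.1 now gives our result.

**THEOREM 3.1.** *Let $\lambda$ be a simple eigenvalue of $A$ with condition number $\kappa$. In the step* (1.1)*, let $\epsilon=|\lambda-\tau|$ and $0<\mu\le\sigma_{n-1}(A-\tau I)$, and put*

$$\alpha=\epsilon/\mu+\|\delta_v\|,\qquad\beta=\epsilon/\mu+\|\delta_w\|.$$

*If $\kappa(\alpha+\beta)<1$, then $\hat\tau$ is well defined and*

$$|\lambda-\hat\tau|\le\frac{\kappa\|A-\lambda I\|\,\alpha\beta}{1-\kappa(\alpha+\beta)}.\tag{3.3}$$

To recover the theorem of O'Leary and Stewart, observe that the right-hand side of (1.2) is

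$$\frac{2\kappa^2\|A\|\,\alpha\beta}{\sqrt{1-(\epsilon/\mu)^2}-\kappa(\alpha+\beta)}.$$

If this denominator is positive, then $\kappa(\alpha+\beta)<1$. The denominator in (3.3) is at least as large, and the numerator in (3.3) is no larger, since $\|A-\lambda I\|\le2\|A\|$ and $\kappa\ge1$. Hence (3.3) implies (1.2).

Moreover, one value of $\mu$ serves for all shifts near $\lambda$. Since $\lambda$ is simple, the number $\mu_0=\sigma_{n-1}(A-\lambda I)$ is positive. A perturbation $E$ moves no singular value by more than $\|E\|$ [8, Ch. IV], so

$$\sigma_{n-1}(A-\tau I)\ge\mu_0-\epsilon.\tag{3.4}$$

We may therefore take $\mu=\mu_0/2$ whenever $\epsilon\le\mu_0/2$.

## 4. Discussion.

The conclusions of [4] about the rate of convergence can be read off from (3.3). Suppose that $\|\delta_v\|,\|\delta_w\|\le c\epsilon$ at every step, where $c\ge0$ is fixed, and put $K=2/\mu_0+c$. If $\epsilon\le\mu_0/2$ and $4\kappa K\epsilon\le1$, then

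$$\hat\epsilon\le2\kappa\|A-\lambda I\|K^2\epsilon^2.$$

For small $\epsilon$ the right-hand side is at most $\epsilon/2$. The conditions on $\epsilon$ then persist from step to step, and the shifts converge at least quadratically. The vectors converge in direction as well, since by (3.2) the sine of the angle between $\tilde v$ and $x$ is at most $\alpha$, and similarly for $\tilde w$ and $y$.

For small errors, the coefficient of $\alpha\beta$ is about $\kappa\|A-\lambda I\|$ in (3.3), as against $2\kappa^2\|A\|$ in (1.2). The second factor of $\kappa$ was thus a cost of the oblique coordinates. As long as inexact vectors are allowed, the new coefficient cannot be lowered for any matrix.

**EXAMPLE 4.1.** *Let $\tau=\lambda$, so that we may take $v=x$ and $w=y$. For $t>0$ let $\delta_v=tv_1$ and $\delta_w=tw_1$. Then $\alpha=\beta=t$, and as $t\to0$*

$$\hat\tau-\lambda=\frac{(y+tw_1)^{\mathrm H}(A-\lambda I)(x+tv_1)}{(y+tw_1)^{\mathrm H}(x+tv_1)}=\frac{t^2\|A-\lambda I\|}{y^{\mathrm H}x+O(t)}.$$

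*Hence the ratio of the two sides of* (3.3) *tends to one.*

Like the original analysis, ours is local and is confined to simple eigenvalues.

## 5. Appendix: Exact singular vectors.

When the singular vectors are exact, the same projections give a bound in which the norm of the matrix does not appear, along with an explicit region of convergence. Nothing above depends on this result.

**THEOREM 5.1.** *In the notation of Theorem* 3.1*, if $\delta_v=\delta_w=0$ and $2\kappa\epsilon<\mu$, then*

$$|\lambda-\hat\tau|\le\frac{\kappa\epsilon^2}{\mu-2\kappa\epsilon}.\tag{5.1}$$

*With exact singular vectors, the iteration converges to $\lambda$ at least quadratically from every shift satisfying $|\lambda-\tau|<\mu_0/(3\kappa+1)$, where $\mu_0=\sigma_{n-1}(A-\lambda I)$.*

*Proof.* Take $p$ and $q$ as in §2. Now $q$ is a multiple of $w$, so $q^{\mathrm H}(A-\tau I)$ is a multiple of $v^{\mathrm H}$ and annihilates $p-x$. By the first equality in (2.3),

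$$\hat\tau-\lambda=\frac{q^{\mathrm H}(A-\lambda I)(p-x)}{q^{\mathrm H}p}=(\tau-\lambda)\frac{q^{\mathrm H}(p-x)}{q^{\mathrm H}p}.$$

Here $\|q\|\le1$, $\|p-x\|\le\epsilon/\mu$, and $|q^{\mathrm H}p|\ge\kappa^{-1}-2\epsilon/\mu$ by (2.2). This proves (5.1).

If $\epsilon<\mu_0/(3\kappa+1)$, then (3.4) allows us to use (5.1) with $\mu=\mu_0-\epsilon$. We obtain $\hat\epsilon\le r(\epsilon)\epsilon$, where

$$r(\epsilon)=\frac{\kappa\epsilon}{\mu_0-(2\kappa+1)\epsilon}<1.$$

Since $r$ is increasing on this interval, the errors decrease to zero, and since $r(\epsilon)=O(\epsilon)$, they do so at least quadratically. $\square$
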